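# Exact conditional tests for the beta model under edge differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The fit of the beta model is tested by comparing a statistic of the observed graph with its distribution over all graphs with the same degrees. Under differential privacy, both the statistic and this null distribution are confidential. Karwa and Slavković left open how p-values behave in that situation. For any statistic of edge sensitivity $\Lambda$ and any $\epsilon\le1$, we give an $\epsilon$ edge differentially private Monte Carlo p-value, based on $R$ graphs, that is exactly valid for every degree sequence.

Call a degree sequence with maximum degree $\Delta$ *interior* if it satisfies the Erdős–Gallai inequalities with a constant factor to spare, and its $\Delta$ largest degrees miss a constant share of the total. For every graph with interior degrees and at least a constant times $(\log R/\epsilon)^2$ edges, our p-value matches the nonprivate one with high probability, up to a change of $O(\Lambda\log^2R/\epsilon)$ in the observed statistic. Interior sequences include sparse power laws with exponent above 2 and dense sequences with bounded maximum likelihood estimates.

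The main tool is a stability theorem. Uniform random graphs with neighboring interior degree sequences can be coupled so that they differ in $O(1)$ edges on average. We also show that the accuracy guarantee cannot hold for all degree sequences, and that simulating from a privately released degree partition is not valid in general.

## 1 Introduction

Networks of friendships, payments and sexual contacts are collected in order to be analyzed, yet the relationships they record must be protected. A basic question about such a network is whether some feature, say its number of triangles, is explained by the degrees alone. The standard answer is a conditional test, which compares the observed value with its distribution over all graphs having the observed degrees. This is the exact goodness of fit test for the beta model [3, 23], and it underlies the detection of network motifs [21].

Such tests were a main reason for Karwa and Slavković [15] to release a degree partition that is both private and graphical. In their experiments, however, the null distribution computed from the released partition was sometimes disjoint from the true one. They noted that the observed statistic must be perturbed as well, and left the behavior of the resulting p-values as an open problem. The difficulty is that the null distribution depends on the confidential degrees, through a family of graphs with no product structure.

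We show that the conditional test can be carried out privately without estimating the degrees. The curator simulates from the true null distribution, perturbs the observed and simulated values, and reports only a rank. The algorithm is private on all graphs and has exact level for all degree sequences.

For interior degree sequences with enough edges, its error is that of the Laplace mechanism for the statistic alone, up to a constant and a squared logarithm of the number of simulations. So the $n$ nuisance parameters cost no factor that grows with $n$. This guarantee holds graph by graph, and it therefore controls power against every alternative supported on such graphs. The p-value can also be built into a private synthetic graph on which every conditional test keeps its level.

The proof rests on a new fact about random graphs with given degrees. If two entries of an interior degree sequence change by one, the uniform distribution moves by a bounded number of edges in transportation distance.

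## 2 Previous Work

Hay et al. [11] released the degree partition by adding noise and applying isotonic regression, and [15] made the output graphical. Later work on the private beta model has concentrated on parameter estimation. It includes asymptotic normality from noisy degrees [16], moment estimators from randomized edges [4], and minimax rates [19]. Private subgraph counts are studied in [14, 17, 22]. These papers do not calibrate a statistic against its conditional null distribution. To our knowledge, no private test for the beta model was known to have both exact level and the power of the conditional test.

Calibrating a noisy statistic against its noisy null distribution is standard when that distribution is public [2, 8]. The closest work is that of Kim and Schrab [18] on private permutation tests. They perturb the observed and permuted statistics, and use the sensitivity of quantiles to avoid paying for each permutation. Our algorithm follows this design. In their setting, applying the same permutation to neighboring datasets gives neighboring datasets. Graphs with given degrees have no such symmetry, and finding a substitute is our main task.

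The degree sequence literature has other notions of stability. They compare the numbers of realizations of neighboring sequences [13], or ask that each realization be close to some realization of the other sequence [1]. We need a correspondence that also preserves the uniform distributions. Our coupling moves a degree discrepancy along revealed edges, an idea used for $b$-matchings by Chen and Gu [5]. With exact degrees a discrepancy cannot disappear by itself, so we force two of them to meet. We also use McKay's switching method [20]. The sum of the $\Delta$ largest degrees appears in the work of Gao and Ohapkin [9], who require it to be a vanishing share of the total.

## 3 Preliminaries

All graphs are simple and have node set $\{1,\dots,n\}$. We write $\mathrm{dist}(G,G')$ for the number of pairs on which two graphs differ, and $N_G(i)$ for the set of neighbors of $i$.

### 3.1 Differential privacy

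**Definition 1** (Edge differential privacy [6, 22]). An algorithm $\mathcal A$ is $\epsilon$ edge differentially private if
$$P(\mathcal A(G)\in S)\le e^\epsilon P(\mathcal A(G')\in S)$$
for all $S$ whenever $\mathrm{dist}(G,G')=1$. A real statistic $T$ has *sensitivity* $\Lambda>0$ if $|T(G)-T(G')|\le\Lambda$ for all such pairs.

Privacy is preserved by post-processing, and privacy parameters add under composition.

### 3.2 Degree sequences and conditional tests

Let $\mathcal G(d)$ be the set of graphs with degree sequence $d$. We call $d$ *graphical* if this set is nonempty, and write $U_d$ for the uniform distribution on it. In the beta model, edges are independent and the edge $ij$ has odds $e^{\beta_i+\beta_j}$. Given its degree sequence $d$, the graph has distribution $U_d$ whatever $\beta$ is. The exact p-value of $G\in\mathcal G(d)$ is $p_d(T(G))$, where
$$p_d(x)=U_d(T\ge x).$$

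For a sequence $d$ of nonnegative integers, let $d_{(1)}\ge\dots\ge d_{(n)}$ be its degree partition. Put $\Delta=d_{(1)}$ and $2m=\sum_id_i$. Let $D_k$ be the sum of the $k$ largest entries, with $D_k=2m$ for $k\ge n$. For $1\le k\le n$ put
$$L_k=k(k-1)+\sum_{i>k}\min(d_{(i)},k)=\min_{k\le l\le n}\{k(l-1)+2m-D_l\}.\tag{1}$$

The Erdős–Gallai inequalities for a graphical sequence are $D_k\le L_k$. When no degree is zero, the maximum likelihood estimate (mle) of $\beta$ exists exactly when they are all strict [15, 16]. The first condition below is a quantitative form of this criterion.

**Definition 2** (Interior sequence). Let $0<\theta\le1/2$. The sequence $d$ is *$\theta$-interior* if
$$(1+\theta)D_k\le L_k\quad(1\le k\le n)\qquad\text{and}\qquad D_\Delta\le(1-\theta)\,2m.$$

The definition allows isolated nodes and very unequal degrees.

**Proposition 1.**

1. If $D_\Delta\le m/2$, then $d$ is $\frac12$-interior.
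2. Let $n\ge4$ and $d_i=\sum_{j\ne i}p_{ij}$, where $p_{ij}=p_{ji}\in[\delta,1-\delta]$ and $\delta>0$. Then $d$ is $(\delta^2/2)$-interior.

Part 1 covers every sequence with $\Delta^2\le m/2$. For large $n$ it also covers power laws with exponent $\gamma>2$, meaning that $m\asymp n$ and $d_{(i)}=O((n/i)^{1/(\gamma-1)})$, because then $D_\Delta=o(n)$. Part 2 covers every sequence with a bounded mle. Together they cover regular sequences of any density bounded away from one.

## 4 Releasing a p-value

Fix $\theta$. The algorithm needs a measure of how far a sequence lies inside the interior class. Call an integer $r$ with $0\le r\le\sqrt m$ *admissible* for $d$ if
$$(1+\theta/2)D_k+3r\le L_k\quad(1\le k\le n)\qquad\text{and}\qquad D_{\Delta+r}+2r\le(1-\theta/2)\,2m.$$
The *margin* $M(d)$ is the largest admissible integer, or $0$ if there is none.

Let $C_0,c_0$ be the constants that Theorem 2 below gives for $\theta/2$.

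**Algorithm 1.** *Input:* a graph $G$ with degree sequence $d$, a statistic $T$ of sensitivity $\Lambda$, a privacy parameter $\epsilon\in(0,1]$, and an integer $R\ge2$.

1. Set $t=c_0^{-1}\log(4C_0R^4)$ and $b=16t\Lambda/\epsilon$.
2. Draw independent graphs $H_1,\dots,H_{R-1}$ from $U_d$.
3. Draw independent Laplace variables $\xi_0,\dots,\xi_{R-1}$ of scale $b$.
4. Let $K=1+\#\{r\ge1:\ T(H_r)+\xi_r\ge T(G)+\xi_0\}$.
5. Let $\omega=\min\{R^2,\ R^{-1}(e^{\epsilon(M(d)-t)_+/8}-1)\}$. With probability $1/(1+\omega)$, replace $K$ by a uniform element of $\{1,\dots,R\}$.
6. Return $\tilde p=K/R$.

The nonprivate Monte Carlo p-value computed from the same simulations is $\hat p(T(G))$, where
$$\hat p(x)=\frac{1+\#\{r:T(H_r)\ge x\}}R.$$

**Theorem 1.** There is a constant $C=C(\theta)$ such that Algorithm 1 has the following properties for all $n,T,\epsilon$ and $R$.

1. *Privacy.* It is $\epsilon$ edge differentially private on the set of all graphs.
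2. *Validity.* For every graphical $d$, if $G\sim U_d$ then $\tilde p$ is uniform on $\{1/R,2/R,\dots,1\}$. In particular, this holds under the beta model for every $\beta$.
3. *Accuracy.* Let $G$ be any graph with a $\theta$-interior degree sequence and $\epsilon\sqrt m\ge C\log R$. With probability at least $1-2/R^2$,
$$\hat p(T(G)+\lambda)\le\tilde p\le\hat p(T(G)-\lambda),\qquad\text{where }\lambda=\frac{C\Lambda\log^2R}{\epsilon}.$$

**Remark.** The algorithm evaluates $T$ on $R$ graphs, draws $R-1$ graphs from $U_d$, and otherwise uses polynomially many arithmetic operations. A recent preprint [24] gives an exactly uniform sampler with expected polynomial running time for every graphical $d$. Only the running time depends on that result.

Validity holds conditionally on $d$. The analyst may therefore choose $T$ after seeing any private release computed from the degrees alone.

### 4.1 Stability of $U_d$

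The simulated graphs depend on $G$ through $d$. The next theorem bounds the effect of one edge on them.

**Theorem 2.** For every $\theta\in(0,1/2]$ there are constants $C_0\ge1$ and $c_0\in(0,1]$ with the following property. Let $d,d'$ be graphical sequences with $\|d-d'\|_1=2$, and let $d$ be $\theta$-interior with sum $2m$. Then $H\sim U_d$ and $H'\sim U_{d'}$ can be coupled so that $Z=\mathrm{dist}(H,H')$ satisfies
$$\mathbb E\big[Z\,\mathbf 1\{Z>t\}\big]\le C_0e^{-c_0t}\qquad\text{for all }0\le t\le\sqrt m.$$
In particular, $\mathbb EZ\le C_0$.

For instance, the null mean of any statistic of sensitivity $\Lambda$ differs by at most $C_0\Lambda$ between $d$ and $d'$. No formula for that mean is needed. All proofs are in the appendix.

## 5 Inference for the beta model

### 5.1 Power of the private test

Privacy is asymptotically free when the null distribution is spread over a scale larger than $\Lambda/\epsilon$.

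**Corollary 1.** Let $d,T,\Lambda$ and $\epsilon\le1$ depend on $n$, with $d$ graphical and $\theta$-interior for a fixed $\theta$, and with $\epsilon\sqrt m\to\infty$. Suppose that for some $w=w_n$,
$$\epsilon w/\Lambda\to\infty\qquad\text{and}\qquad\sup_xU_d(|T-x|\le w)\to0.$$
If $R\to\infty$ slowly enough, then $\tilde p-p_d(T(G))\to0$ in probability, uniformly over $G\in\mathcal G(d)$.

The condition $\epsilon\sqrt m\to\infty$ is mild. By the Efron–Stein inequality, $T$ has standard deviation at most $\Lambda\sqrt m$ in a beta model with $m$ expected edges.

**Example** (Triangles). The triangle count has sensitivity $n-2$. In a random regular graph of fixed density in $(0,1)$, it is asymptotically normal with variance of order $n^3$ [25]. For these degree sequences, the private and exact p-values agree in the limit whenever $\epsilon\sqrt n\to\infty$.

For sparse graphs one can use a linear program, as in [17]. Give each triangle a weight in $[0,1]$, require total weight at most $\Lambda$ on each edge, and maximize the sum of the weights. The optimum has sensitivity $\Lambda$. It equals the triangle count whenever no edge lies in more than $\Lambda$ triangles.

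We next compare Algorithm 1 with an oracle that treats the degrees as public and knows the alternative. An *$\epsilon_0$-oracle test* is a rejection probability $\phi:\mathcal G(d)\to[0,1]$ with
$$\phi(G)\le e^{\epsilon_0\mathrm{dist}(G,G')}\phi(G')\qquad\text{for all }G,G'\in\mathcal G(d).$$
Every $\epsilon_0$ edge private test gives one.

**Corollary 2.** Let $d$ be graphical and $\theta$-interior, let $Q$ be any distribution on $\mathcal G(d)$, and let $0<\alpha\le1/10$. Suppose that some $\epsilon_0$-oracle test of $U_d$ against $Q$ has both error probabilities at most $\alpha$. Suppose also that
$$C'\max\Big\{\epsilon_0\log^2\frac1\alpha,\ \frac1{\sqrt m}\log\frac1\alpha\Big\}\le\epsilon\le1,$$
where $C'$ depends only on $\theta$. Then, for a suitable $T$ and $R$, the test that rejects when $\tilde p\le5\alpha$ has power at least $1-5\alpha$ against $Q$. Its level is at most $5\alpha$ for every degree sequence.

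In this range, protecting the degrees and remaining valid for all of them costs a factor in $\epsilon$ that does not depend on $n$.

### 5.2 Synthetic graphs

An analyst may prefer to receive a graph and test it with ordinary software.

**Algorithm 2.**

1. Compute a graphical sequence $\tilde d$ from the degrees of $G$ by any $\epsilon'$ edge private algorithm, such as that of [15].
2. Compute $\tilde p$ by Algorithm 1, using independent randomness.
3. Draw $R$ independent graphs from $U_{\tilde d}$ and list them in decreasing order of $T$.
4. Return the graph $\tilde G$ in position $R\tilde p$.

**Corollary 3.** Algorithm 2 is $(\epsilon+\epsilon')$ edge differentially private. Under every beta model, $\tilde G$ has distribution $U_{\tilde d}$ given $\tilde d$, so every conditional test applied to $\tilde G$ keeps its level. For every input, with probability at least $1-2/R^2$,
$$U_{\tilde d}\big(T>T(\tilde G)\big)-\sqrt{\tfrac{\log R}R}\ \le\ \tilde p\ \le\ U_{\tilde d}\big(T\ge T(\tilde G)\big)+\sqrt{\tfrac{\log R}R}.$$

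Thus the test based on $T$ recovers $\tilde p$ from the synthetic graph, up to ties and Monte Carlo error. We make no claim about power for other statistics.

## 6 Lower bounds

We first return to the procedure discussed in [15]. It releases a graphical partition $\tilde d$ and a noisy value $Y=T(G)+\xi$. The *plug-in p-value* is the probability, given $\tilde d$ and $Y$, that $T(H)+\xi'\ge Y$, where $H\sim U_{\tilde d}$. Here $\xi$ and $\xi'$ are independent noise variables with given distributions, and $\xi'$ may be zero.

**Proposition 2.** Let $\epsilon\le1$. Let $\tilde d$ be computed from the degree partition by any $\epsilon$ edge private algorithm, and let $\xi,\xi'=o_P(\sqrt n)$. There are $\frac12$-interior graphical sequences $d$ and label-invariant statistics $T$ of sensitivity 1 with the following property. Under $U_d$, the plug-in test of any fixed nominal level in $(0,1)$ rejects with probability at least $1/2-o(1)$.

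The statistic in the proof is a function of the degrees, so plug-in tests may still work for particular statistics. The proposition shows that no improvement of the released partition makes them valid in general.

Our second result shows that the accuracy guarantee needs some condition on the degrees. Its proof uses sequences for which the mle does not exist.

**Proposition 3.** Let $\epsilon\le1$, and let $n$ be a sufficiently large multiple of 4. There is a statistic $T$ of sensitivity 1 for which no $\epsilon$ edge private algorithm satisfies
$$p_d\big(T(G)+\tfrac n{100}\big)-\tfrac14\ \le\ \tilde p\ \le\ p_d\big(T(G)-\tfrac n{100}\big)+\tfrac14$$
with probability at least $0.9$ for every graphical $d$ and every $G\in\mathcal G(d)$.

## 7 Conclusion and Future Work

We gave a private version of the conditional test for the beta model that has exact level for every degree sequence. For interior sequences with enough edges, it is nearly as accurate as releasing the statistic alone. The reason is that the uniform distribution on $\mathcal G(d)$ is stable under small changes of $d$.

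Our constants are effective but large, since the proof makes them exponential in a power of $1/\theta$. They would have to be sharpened before the method is used on small networks, and we have not evaluated it empirically. We do not know whether the second condition in Definition 2 can be removed at a polylogarithmic cost. Conditional tests for bipartite and directed graphs are another natural use of the coupling.

## A Proof of Theorem 2

We first show that interior sequences remain interior under small perturbations. We then show that all their realizations contain many short alternating paths. It follows that a random neighbor of one node has a constant chance of not being adjacent to another given node. This is the estimate that drives the coupling.

Constants depend only on $\theta$, and "$m$ large" means larger than such a constant. We will use the bound
$$d_{(i)}\le D_\Delta/\Delta\le\sqrt{2m}\qquad(i\ge\Delta\ge1),\tag{2}$$
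which holds because $D_\Delta\le\min(\Delta^2,2m)$.

**Lemma 1.**

1. If $r$ is admissible for $d$ and $\|a-d\|_1=s\le r$, then $r-s$ is admissible for $a$. In particular, $a$ is $(\theta/2)$-interior. Consequently $M$ has sensitivity 2.
2. If $d$ is $\theta$-interior, then $\lfloor\theta\sqrt m/12\rfloor$ is admissible for $d$.

*Proof.* Sorting does not increase $L_1$ distance. So passing from $d$ to $a$ changes each of $D_k$, $L_k$, $\Delta$, $2m$ and $\sqrt m$ by at most $s$. Substituting these bounds into the definition of admissibility gives part 1.

For part 2, assume $d\ne0$ and let $n'$ be the number of positive entries. Then $L_k\ge n'-1$ for all $k$, and $\Delta\le L_1=n'-1$. Hence $2m\le n'(n'-1)$, and so $L_k\ge\sqrt m$. For $r\le\theta\sqrt m/12$ this gives
$$(1+\theta/2)D_k\le(1-\theta/4)L_k\le L_k-3r.$$
By (2), we also have
$$D_{\Delta+r}+2r\le(1-\theta)2m+r\sqrt{2m}+2r\le(1-\theta/2)2m.\qquad\square$$

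For a graph with $m$ edges and degrees $a$, put $\sigma(v)=a_v/2m$, and regard $\sigma$ as a probability measure on the nodes. Let $\psi(X,Y)$ be the fraction of the $2m$ oriented edges that go from $X$ to $Y$. Then $\psi$ is symmetric, and
$$\sigma(X)+\sigma(Y)-1=\psi(X,Y)-\psi(X^c,Y^c).\tag{3}$$

**Lemma 2** (Alternating paths). There are constants $\ell_0$ and $c>0$ such that the following holds. Let $H$ have $\theta$-interior degrees and $m$ edges, with $m$ large. Declare all but at most $5\sqrt m$ of the ordered pairs of distinct nonadjacent nodes to be *free*; no other pairs are free. Let $A,B$ be sets of nodes with $\sigma(A),\sigma(B)\ge\theta/2$.

Then, for some $1\le\ell\le\ell_0$, independent uniform oriented edges $(u_1,v_1),\dots,(u_\ell,v_\ell)$ satisfy the following with probability at least $c$:
$$u_1\in A,\qquad(v_r,u_{r+1})\text{ is free for }1\le r<\ell,\qquad v_\ell\in B.\tag{4}$$

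*Proof.* We ignore isolated nodes.

*Step 1: a consequence of the Erdős–Gallai slack.* We claim that
$$\sigma(X),\sigma(Y)\ge\frac\theta4\ \text{ and }\ \psi(X^c,Y^c)\le\frac{\theta^2}8\quad\Longrightarrow\quad\frac{f(X,Y)}{|X||Y|}\ge\frac{\theta^2}{26},\tag{5}$$
where $f(X,Y)$ is the number of free pairs in $X\times Y$.

Let $k\le l$ be the sizes of the two sets, so that $D_k\ge\theta m/2$. By (3), (1) and Definition 2,
$$2m\big(\psi(X,Y)-\psi(X^c,Y^c)\big)\le D_k+D_l-2m\le k(l-1)-\theta^2m/2.$$
At least $k(l-1)$ pairs in $X\times Y$ consist of distinct nodes. Therefore
$$f(X,Y)\ge k(l-1)-2m\psi(X,Y)-5\sqrt m\ge\theta^2m/4-5\sqrt m\ge\theta^2m/5.$$
The pairs that are not free consist of at most $2m$ oriented edges, at most $2m$ diagonal pairs, and at most $5\sqrt m$ others. Their number is at most $5m$, which proves (5).

*Step 2: growing the reachable set.* Let $\eta>0$ be a small constant, to be chosen in Step 3. Put $A_0=A$ and define
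$$X_r=\{v:\psi(A_r,\{v\})\ge\eta\sigma(v)\},$$
$$A_{r+1}=A_r\cup\big\{u:\sigma(\{v\in X_r:(v,u)\text{ free}\})\ge\eta\big\}.$$
With $(u',v')$ a uniform oriented edge, set $g_0=\mathbf 1_A$ and
$$g_{r+1}(u)=\mathbf 1_A(u)+\mathbb E\big[g_r(u')\mathbf 1\{(v',u)\text{ free}\}\big].$$
The functions $g_r$ increase with $r$, and induction gives $g_r\ge\eta^{2r}$ on $A_r$.

The sum over $\ell\le r+1$ of the probabilities of (4) equals $\mathbb E[g_r(u')\mathbf 1_B(v')]$, which is at least $\eta^{2r}\psi(A_r,B)$. So the lemma follows if $\psi(A_r,B)\ge\eta$ for some $r\le1/\eta$.

Suppose this fails. Choose $r\le1/\eta$ with $\sigma(A_{r+1}\setminus A_r)\le\eta$, and put $X=X_r$ and $Y=A_r^c$. The definition of $X_r$ gives $\psi(X^c,Y^c)\le\eta$. Also
$$\sigma(X)\ge\psi(A_r,X)\ge\theta/2-\eta,\qquad\sigma(Y)\ge\psi(Y,B)\ge\theta/2-\eta.$$
Splitting $Y$ according to membership in $A_{r+1}$ gives
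$$\sum_{(v,u)\in X\times Y\text{ free}}\sigma(v)\sigma(u)\le2\eta.\tag{6}$$

*Step 3: comparing weighted and unweighted counts.* List $X$ as $x_1,x_2,\dots$ and $Y$ as $y_1,y_2,\dots$, both in decreasing order of degree. Let $X^k$ and $Y^l$ be the initial segments of lengths $k$ and $l$. Put $\zeta=\theta^2/32$ and assume $\eta\le\zeta$.

Call $k$ *late* if $\sigma(X\setminus X^k)\le\zeta$, and define late $l$ in the same way. The nodes $x_k$ with $k$ late have total mass at least $\zeta$, and so do the nodes $y_l$ with $l$ late.

For late $k$ and $l$, both segments have mass at least $\theta/4$, and the value of $\psi$ on their complements is at most $\eta+2\zeta\le\theta^2/8$. So (5) applies to them, and
$$\frac{\zeta^2\theta^2}{26}\le\sum_{k,l}\sigma(x_k)\sigma(y_l)\frac{f(X^k,Y^l)}{kl}=\sum_{(x_i,y_j)\text{ free}}h_ih'_j,\tag{7}$$
where
$$h_i=\sum_{k\ge i}\frac{\sigma(x_k)}k,\qquad h'_j=\sum_{l\ge j}\frac{\sigma(y_l)}l.$$

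We have $\sum_ih_i\le1$. The terms of $h_i$ with $k\le i/\eta$ contribute at most $(1+\log(1/\eta))\sigma(x_i)$. The remaining terms, summed over all $i$, contribute at most $\eta$. The same bounds hold for $h'$.

By (6), the right side of (7) is therefore at most $2\eta(1+\log(1/\eta))^2+2\eta$. This is a contradiction when $\eta$ is small enough in terms of $\theta$. $\square$

For a set $F$ of pairs, let $\mathcal G(a,F)$ be the set of graphs with degrees $a$ that use no pair of $F$. Write $F(j)=\{k:jk\in F\}$.

**Lemma 3** (Unshared neighbors). There is a constant $\kappa>0$ such that the following holds. Let $a$ be $\theta$-interior, with maximum $\Delta$ and sum $2m$, where $m$ is large. Let $|F|\le\theta\sqrt m/20$, and let $H$ be uniform on $\mathcal G(a,F)\ne\emptyset$. Fix $i$ with $a_i\ge1$. Let $W(H)$ be either

- a fixed set of at most $\Delta$ nodes, or
- the set $N_H(j)\cup F(j)\cup\{j\}$, for a fixed $j\ne i$.

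Then $\mathbb E|N_H(i)\setminus W(H)|\ge\kappa a_i$.

*Proof.* Call a node *big* if its degree exceeds $m^{3/4}$. There are at most $2m^{1/4}$ big nodes. Call $(u,v)$ free in $H$ if $u\ne v$, $uv\notin H\cup F$, and $u,v$ are not both big. This choice meets the requirement of Lemma 2.

By (2), any set of at most $(1+\theta/4)\Delta+\theta\sqrt m/5$ nodes has degree sum at most
$$(1+\theta/4)D_\Delta+\tfrac\theta5\sqrt m\sqrt{2m}\le(1-\theta/2)\,2m.\tag{8}$$

Call $H$ *bad* if $|N_H(i)\setminus W(H)|<\theta a_i/4$. Fix a bad $H$ and any $k\in N_H(i)$, and put
$$A=\{u\notin W(H):u\text{ is not big and }(i,u)\text{ is free}\},\qquad B=\{v:(v,k)\text{ is free}\}.$$
The complement of each set has at most $(1+\theta/4)\Delta+2|F|+2m^{1/4}+2$ nodes. For $A$ this uses that $H$ is bad. By (8), $\sigma(A),\sigma(B)\ge\theta/2$. Lemma 2 now gives some $\ell\le\ell_0$ and at least $c(2m)^\ell$ sequences satisfying (4).

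Discard a sequence if two of the edges $ik,u_1v_1,\dots,u_\ell v_\ell$ coincide. Also discard it if a node that is not big occurs twice in the list $i,u_1,v_1,\dots,u_\ell,v_\ell,k$. Each such node has $\sigma$-mass at most $m^{-1/4}$, so we discard a fraction $O(\ell_0^2m^{-1/4})$ of all $(2m)^\ell$ sequences. At least $(c/2)(2m)^\ell$ sequences remain.

For each remaining sequence, form $H^*$ by
$$\text{deleting }\ ik,\ u_1v_1,\dots,u_\ell v_\ell\qquad\text{and adding }\ iu_1,\ v_1u_2,\dots,v_\ell k.$$
The added pairs are free. They are distinct, because each contains a node that is not big. Hence $H^*\in\mathcal G(a,F)$. The only added edge at $u_1$ is $iu_1$, so $u_1\in N_{H^*}(i)\setminus W(H^*)$ for either choice of $W$.

Given $H^*$, $u_1$ and $\ell$, the whole operation is determined by the $\ell$ oriented edges $(v_1,u_2),\dots,(v_\ell,k)$ of $H^*$. There are at most $(2m)^\ell$ choices for these. Giving each operation weight $(2m)^{-\ell}$ and counting in both directions, we obtain
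$$\frac c2\,a_i\,P(H\text{ is bad})\le\ell_0\,\mathbb E|N_H(i)\setminus W(H)|.$$
The expectation is also at least $(\theta a_i/4)P(H\text{ is not bad})$. So $\kappa=\min\{c/(4\ell_0),\theta/8\}$ works. $\square$

### A.1 The coupling

We now prove Theorem 2. Every coupling has $Z\le2m+1$, so by enlarging $C_0$ we may assume that $m$ is large.

We reveal $H$ and $H'$ a few pairs at a time. At any moment, let $\mu$ be the uniform distribution on the graphs of $\mathcal G(d)$ that agree with what has been revealed about $H$. Let $a$ be $d$ minus the degree sequence of the revealed edges. Define $\mu'$ and $a'$ in the same way for $H'$. We use two operations on $H$, and the same two on $H'$.

- *Query a pair.* Reveal it as present with its probability under $\mu$, and otherwise as absent.
- *Draw at $i$*, where $a_i\ge1$. Choose an unrevealed pair $ik$ with probability $\mu(ik\in H)/a_i$, and reveal it as present.

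Both operations leave the expected value of $\mu$ unchanged. For a draw, this holds because every graph in the support of $\mu$ has exactly $a_i$ unrevealed edges at $i$.

Thus $\mu$ and $\mu'$ are martingales with respect to the joint history. This remains true if operations are chosen adaptively, and if simultaneous draws in the two graphs are coupled. If we stop and sample the graphs from the final $\mu$ and $\mu'$, their marginal distributions are $U_d$ and $U_{d'}$.

The process runs in rounds. At the start of each round, the same set $F$ of pairs has been revealed in both graphs, and $\|a-a'\|_1\in\{0,2\}$. The unrevealed parts under $\mu$ and $\mu'$ are uniform on $\mathcal G(a,F)$ and $\mathcal G(a',F)$. If $a=a'$, we stop and give the two graphs the same unrevealed part.

Each round reveals at most two pairs, and we allow at most $s_0=\lfloor\theta\sqrt m/200\rfloor$ rounds. Throughout, $a$ and $a'$ are within $L_1$ distance $4s_0+2$ of $d$, so they are $(\theta/2)$-interior by Lemma 1. Their sums are at least $m$, and $|F|\le\theta\sqrt m/100$. Hence Lemma 3 applies to both, with $\theta/2$ in place of $\theta$. Let $\kappa$ be its constant.

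Write $e_i$ for the $i$th unit vector. There are two kinds of round.

**Same signs.** Up to exchanging the graphs, $a-a'=e_i+e_j$, where $i=j$ is allowed. Draw at $i$ in $H$, obtaining $ik$, and query $ik$ in $H'$. If it is present, $a-a'$ is unchanged. If it is absent, $a-a'$ becomes $e_j-e_k$.

The second outcome has probability
$$\frac{\mathbb E|N_J(i)\setminus N_{J'}(i)|}{a_i},$$
where $J$ and $J'$ are independent and uniform on $\mathcal G(a,F)$ and $\mathcal G(a',F)$. Condition on $J'$ and note that $a'_i\le a_i$. The first case of Lemma 3 shows that this probability is at least $\kappa$.

**Opposite signs.** Now $a-a'=e_i-e_j$ with $i\ne j$. Draw at $i$ in $H$ and at $j$ in $H'$, obtaining $ik$ and $jk'$. Let $\pi$ and $\pi'$ be the distributions of $k$ and $k'$, and couple the two draws maximally. Then query $ik$ in $H'$ and $jk'$ in $H$, independently. If both draws gave the pair $ij$, no query is needed.

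In the difference $a-a'$, the term $e_i$ either stays or becomes $-e_k$. The term $-e_j$ either stays or becomes $e_{k'}$. So the norm of the difference remains $0$ or $2$. It becomes $0$ if $k=k'$ and both queries return "absent".

To bound the probability of this event, consider the nodes $k\notin F(i)\cup F(j)\cup\{i,j\}$. With $\mu,\mu'$ as at the start of the round, put
$$q_k=\frac{\mu(ik\in H,\ jk\notin H)}{a_i},\qquad q'_k=\frac{\mu'(jk\in H',\ ik\notin H')}{a'_j}.$$
The second case of Lemma 3 gives $\sum_kq_k\ge\kappa$ and $\sum_kq'_k\ge\kappa$.

Replacing $ik$ by $jk$ is a bijection from the graphs of $\mathcal G(a,F)$ counted by $q_k$ to the graphs of $\mathcal G(a',F)$ counted by $q'_k$. Hence the vectors $q$ and $q'$ are proportional. Omitting terms that vanish, the event has probability
$$\sum_k\min(\pi_k,\pi'_k)\frac{q_k}{\pi_k}\frac{q'_k}{\pi'_k}=\sum_k\frac{q_kq'_k}{\max(\pi_k,\pi'_k)}\ge\frac12\Big(\sum_k\sqrt{q_kq'_k}\Big)^2\ge\frac{\kappa^2}2.$$
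The first inequality is Cauchy–Schwarz, using $\sum_k\max(\pi_k,\pi'_k)\le2$. The second uses proportionality.

**Conclusion.** From any state, the process reaches $a=a'$ within two rounds with probability at least $\kappa^3/2$. If it does so by round $s$, then $Z\le2s$. If it has not done so by round $s_0$, we complete the graphs independently. Therefore
$$P(Z>2s)\le(1-\kappa^3/2)^{\lfloor s/2\rfloor}\qquad(0\le s\le s_0).$$
Summing the tail and using $Z\le2m+1$ gives, for some constants $C_1,c_1>0$,
$$\mathbb E\big[Z\mathbf 1\{Z>t\}\big]\le C_1e^{-c_1t}+C_1m\,e^{-c_1\sqrt m}.$$
For $t\le\sqrt m$, this is at most $C_0e^{-c_0t}$ with suitable $C_0$ and $c_0$. $\square$

## B Proof of Theorem 1

Let $x$ be a real number and $X$ a real random variable. Write $\rho_{x,X}$ for the distribution of
$$1+\#\{1\le r<R:\ X_r+\xi_r\ge x+\xi_0\},$$
where the $X_r$ are copies of $X$, the $\xi_r$ are Laplace of scale $b$, and all are independent. The next bound does not depend on $R$.

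**Lemma 4.** Suppose that $|x-x'|\le s$, and that $X$ and $X'$ can be coupled with $|X-X'|\le s$. Then $\rho_{x,X}(k)\le e^{4s/b}\rho_{x',X'}(k)$ for all $k$.

*Proof.* Let $\varphi$ be the Laplace density. Let $f$ and $S$ be the density and survival function of $X+\xi_1$, and put $Q=S^{-1}$. Define $f',S',Q'$ from $X'$ in the same way.

Given $V=S(x+\xi_0)$, the count is binomial with parameters $R-1$ and $V$. So it suffices to compare the density of $V$,
$$\frac{\varphi(Q(v)-x)}{f(Q(v))},\qquad0<v<1,$$
with its primed version.

The coupling gives $|Q-Q'|\le s$ and $|\log f-\log f'|\le s/b$. Both $\log\varphi$ and $\log f$ are $(1/b)$-Lipschitz. Hence the numerator and the denominator each change by a factor of at most $e^{2s/b}$. $\square$

**Privacy.** Let $G,G'$ be neighboring graphs with degree sequences $d,d'$. Let $\rho,\rho'$ be the probabilities that step 4 gives a fixed value $k$ on these two inputs. Let $\omega,\omega'$ be the weights in step 5. On input $G$, the output $k/R$ has probability
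$$\frac{\omega\rho+1/R}{1+\omega}.$$

We first show that
$$\omega\rho+1/R\le e^{\epsilon/2}(\omega\rho'+1/R).\tag{9}$$
This is trivial if $\omega=0$. Otherwise $M(d)>t\ge1$, so $d$ is $(\theta/2)$-interior and $t\le\sqrt m$.

Take the coupling of Theorem 2, and put $X=T(H)$ and $X'=T(H')$. Let $X''=X'$ when $Z\le t$, and $X''=X$ otherwise. Then $|X-X''|\le t\Lambda$ and $|T(G)-T(G')|\le t\Lambda$. Lemma 4 gives
$$\rho\le e^{\epsilon/4}\rho_{T(G'),X''}(k).$$

Two Laplace distributions of scale $b$ whose centers are $u$ apart have total variation distance at most $u/b$. So the total variation distance between $X''+\xi_1$ and $X'+\xi_1$ is at most
$$\frac{\mathbb E|X''-X'|}b\le\frac\Lambda b\,C_0e^{-c_0t}\le\frac\epsilon{4R^4}.$$
Replacing the $R-1$ copies of $X''$ by copies of $X'$ yields
$$\rho\le e^{\epsilon/4}\Big(\rho'+\frac\epsilon{4R^3}\Big).$$
Since $\omega\le R^2$, this implies (9).

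By Lemma 1, $M$ has sensitivity 2. Hence
$$\omega+1/R=\min\{R^2+1/R,\ R^{-1}e^{\epsilon(M(d)-t)_+/8}\}$$
changes by a factor of at most $e^{\epsilon/4}$ when $d$ is replaced by $d'$. With $\rho'$ held fixed, the same is true of
$$\omega\rho'+1/R=(\omega+1/R)\rho'+(1-\rho')/R$$
and of $1+\omega$. Together with (9), this gives
$$\frac{\omega\rho+1/R}{1+\omega}\le e^\epsilon\,\frac{\omega'\rho'+1/R}{1+\omega'}.$$

**Validity.** If $G\sim U_d$, the $R$ perturbed values in step 4 are independent, identically distributed and continuous. So $K$ is uniform. Step 5 replaces it by another uniform variable with a probability that depends only on $d$.

**Accuracy.** By Lemma 1, $M(d)\ge\lfloor\theta\sqrt m/12\rfloor$. Also $t=O(\log R)$. For a large enough $C$, the assumption $\epsilon\sqrt m\ge C\log R$ therefore gives $\omega=R^2$. Step 5 then acts with probability at most $R^{-2}$.

With probability at least $1-R^{-2}$, every $|\xi_r|$ is at most $3b\log R$. In that case, step 4 counts every $r$ with $T(H_r)\ge T(G)+6b\log R$, and no $r$ with $T(H_r)<T(G)-6b\log R$. Finally, $6b\log R\le\lambda$ for a large enough $C$. $\square$

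## C Remaining proofs

**Proof of Proposition 1.** For part 1, assume $d\ne0$. The second condition of Definition 2 is immediate. We check that $L_k\ge2D_k$ in three ranges of $k$.

- Let $k\le\Delta$. The entries after the first $\Delta$ are at most $D_\Delta/\Delta$ and sum to at least $3D_\Delta$. So $L_k\ge3\min(D_\Delta,k\Delta)\ge3D_k$.
- Let $\Delta<k\le2\Delta$. Then $D_k\le m$ and $D_k\le k(k-1)$. So $L_k=k(k-1)+2m-D_k\ge2D_k$.
- Let $k>2\Delta$. Then $L_k\ge k(k-1)\ge2k\Delta\ge2D_k$.

For part 2, order the nodes by decreasing degree. For $k\le l$, summing over $i\ne j$,
$$k(l-1)+2m-D_l-D_k=\sum_{i\le k,\ j\le l}(1-p_{ij})+\sum_{i>k,\ j>l}p_{ij}.$$
If $l\ge(n+1)/2$, the first sum has at least $k(n-1)/2$ terms. Otherwise the second has $(n-l)(n-k-1)\ge kn/4$ terms. Hence $L_k-D_k\ge\delta D_k/4\ge\delta^2D_k/2$.

Also $\Delta\le(1-\delta)n$, and every degree is at least $\delta(n-1)$. So $2m-D_\Delta\ge\delta^2n(n-1)\ge\delta^2\cdot2m$. $\square$

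**Proof of Corollary 1.** Let $R\to\infty$ so slowly that $\lambda\le w$ and $C\log R\le\epsilon\sqrt m$. For each $x$, the difference $\hat p(x)-p_d(x)$ has mean square $O(1/R)$, uniformly in $x$. By assumption, $\sup_x|p_d(x\pm\lambda)-p_d(x)|\to0$. Now apply part 3 of Theorem 1. $\square$

**Proof of Corollary 2.** The oracle test satisfies $|\phi(G)-\phi(G')|\le\epsilon_0\,\mathrm{dist}(G,G')$ on $\mathcal G(d)$. Therefore
$$T(G)=\min_{H\in\mathcal G(d)}\{\phi(H)+\epsilon_0\,\mathrm{dist}(G,H)\}$$
extends $\phi$ to all graphs and has sensitivity $\epsilon_0$. Markov's inequality gives $U_d(T\ge1/3)\le3\alpha$ and $Q(T\le2/3)\le3\alpha$.

Take $R=\lceil\alpha^{-3}\rceil$. For a large enough $C'$, part 3 of Theorem 1 applies with $\lambda\le1/3$. By Hoeffding's inequality [12], $\hat p(1/3)\le5\alpha$ except with probability $e^{-2(R-1)\alpha^2}\le\alpha$. The power is thus at least $1-3\alpha-\alpha-2/R^2\ge1-5\alpha$. The level follows from part 2 of Theorem 1. $\square$

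**Proof of Corollary 3.** Privacy follows from composition and post-processing. Under the beta model, given the true degrees, $\tilde p$ is uniform and independent of $\tilde d$. So step 4 selects uniformly among $R$ independent draws from $U_{\tilde d}$.

Among these draws, the fraction with $T>T(\tilde G)$ is at most $\tilde p$, and the fraction with $T\ge T(\tilde G)$ is at least $\tilde p$. An empirical distribution function based on $R$ draws has uniform error greater than $u$ with probability at most $2e^{-2Ru^2}$ [10]. Take $u=\sqrt{\log R/R}$. $\square$

**Proof of Proposition 2.** Let $h=\lfloor n/100\rfloor$. Take nodes $v_1,\dots,v_h$, and join $v_i$ to $h+2i$ nodes from a common pool of $3h$ other nodes. Add 80 disjoint cliques on $h+1$ new nodes each. For a bit vector $z\in\{0,1\}^h$, join $v_i$ to a further node of its own exactly when $z_i=1$. All remaining nodes are isolated.

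For large $n$, these graphs have $\Delta\le3h+1$ and $m\ge40h^2$. So their degree sequences are $\frac12$-interior. The entry of the partition in position $h+1-i$ is $h+2i+z_i$.

Choose $z$ uniformly. Given $\tilde d$ and the other bits, privacy forces the odds of $z_i$ to lie in $[1/e,e]$. The corresponding entry of $\tilde d$ is therefore wrong with conditional probability at least $1/4$. So at least $h/5$ entries are wrong with probability $1-o(1)$.

For independent uniform signs $s_i$, let
$$T_s(G)=\tfrac12\sum_is_id_{(i)}.$$
This statistic has sensitivity 1 and depends only on the partition. A signed sum of $N$ nonzero integers takes any given value with probability $O(N^{-1/2})$ [7].

Choose $x_n\to\infty$ with $x_n=o(\sqrt n)$ and $\xi,\xi'=o_P(x_n)$. By the bound just quoted and by symmetry, $T_s(d)-T_s(\tilde d)\ge x_n$ with probability $1/2-o(1)$. Hence some fixed $s$ and $z$ give this event probability at least $1/2-o(1)$. On this event, the plug-in p-value tends to zero in probability. The procedure sees only the partition, so the conclusion holds for $G\sim U_d$. $\square$

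**Proof of Proposition 3.** Write $n=4h+8$ and $N=n/2$. Let $G_0$ have a clique $u_1,\dots,u_N$, an independent set $v_1,\dots,v_N$, and the edges $u_iv_j$ for $i\le j$.

Fix $s$ and $t=s+h+1\le N$, and consider any graph with the degrees of $G_0+u_tv_s$. The degree sum of the $u$ nodes exceeds that of the $v$ nodes by $N(N-1)$. So the $u$ nodes again form a clique, and the $v$ nodes an independent set.

Order the nodes as $u_1<v_1<u_2<v_2<\cdots$, and orient each pair $u_iv_j$ from its larger node to its smaller one. Nonedges of $G_0$ then point from $u$ nodes to $v$ nodes, and edges point the other way. The degree constraints say exactly that the symmetric difference with $G_0$ is a unit flow from $u_t$ to $v_s$. The orientation is acyclic, so the realizations correspond bijectively to the directed paths from $u_t$ to $v_s$.

There are at least $2^h$ such paths, since a path may visit any subset of the pairs $(v_j,u_j)$ with $s<j<t$. The number of paths with at most $h/10$ internal nodes is at most
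$$\sum_{r\le h/10}\binom{2h}r\le2^{0.6h}.$$
Thus a uniform realization differs from $G_0$ in more than $h/10$ pairs with probability $1-o(1)$. All these pairs have both indices between $s$ and $t$.

Call a node *lower* if its index is at most $h+2$, and *upper* otherwise. Let $T$ count the disagreements with $G_0$ among upper nodes, minus the disagreements among lower nodes. It has sensitivity 1. Put
$$G=G_0+u_{h+2}v_1,\qquad G'=G_0+u_Nv_{h+3},$$
with degree sequences $d$ and $d'$. Then $T(G)=-1$ and $T(G')=1$. By the preceding count,
$$p_d\big(T(G)-\tfrac n{100}\big)=o(1),\qquad p_{d'}\big(T(G')+\tfrac n{100}\big)=1-o(1).$$

The stated guarantee would make the event $\tilde p<1/2$ have probability at least $0.9$ on input $G$, and at most $0.1$ on input $G'$. But $\mathrm{dist}(G,G')=2$, so privacy bounds the ratio of these probabilities by $e^2<9$. $\square$
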